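# Support and Rank Recovery by Negative ℓ₂-Regularization under Simplex Constraints

Claude

*Autonomous unpublished manuscript*

**Abstract.** Li, Rangapuram and Slawski proposed subtracting a multiple of the squared $\ell_2$-norm from the loss in order to estimate sparse probability vectors and low-rank density matrices. They proved exact support and rank recovery only for denoising, where every coordinate is observed. We extend both results to regression with far fewer observations, where the objective is non-convex.

For Gaussian designs we determine when the support is recovered, with matching converses. Recovery is possible at the optimal signal strength, constant included. For targets with equal weights and small noise, the sharp sample size at regularization level $\lambda$ is $s\log(p/s)/(1-\lambda)$. In the matrix case, $O(rm)$ measurements recover the rank of a well-conditioned target. Once $n/(rm)\to\infty$, the eigenvalue condition reaches the Baik–Ben Arous–Péché threshold.

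## 1 Introduction

Consider a target $\beta^*$ with $s$ non-zero entries in the simplex $\Delta^p=\{\beta\in\mathbb R_+^p:\mathbf 1^\top\beta=1\}$, for example a vector of mixture or portfolio weights. We observe $Y=X\beta^*+\varepsilon\in\mathbb R^n$. Because the $\ell_1$-norm is constant on $\Delta^p$, Li, Rangapuram and Slawski (2016), henceforth LRS, propose to minimize
$$f(\beta)=\tfrac1n\|Y-X\beta\|_2^2-\lambda\|\beta\|_2^2\quad\text{over }\Delta^p. \tag{1}$$
They use the same criterion for $m\times m$ positive semidefinite matrices of trace one and rank $r$. Their two recovery theorems concern the orthogonal design $X=\sqrt nI$; our $\lambda$ is their $n\lambda$.

- *Support recovery* (their Proposition 3). Let $z$ be the largest modulus of the coordinatewise noise, and let $b^*_{\min}$ be the smallest non-zero entry of $\beta^*$. The support is recovered if $2sz<\lambda<1$ and $b^*_{\min}>\lambda/s+2z$. This requires $b^*_{\min}>4z$.
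- *Rank recovery* (their Proposition 6). For a fully observed matrix with Gaussian noise, a suitable $\lambda$ recovers the rank if the smallest non-zero eigenvalue exceeds 11 times the noise level.

In both cases the estimator is a Euclidean projection. LRS leave general designs open, noting that (1) need not be convex or concave. We treat that case here.

**Related work.** We know of no support or rank recovery theorem for (1) beyond denoising. On the simplex, Chen et al. (2025) sparsify projected gradient descent by a screening step. Yin and Xin (2015, 2017) study the related difference of the $\ell_1$- and $\ell_2$-norms.

The closest results concern other estimators. Wainwright (2009) found the threshold $n=2s\log(p-s)$ for support recovery by the lasso. Loh and Wainwright (2017) proved support recovery and uniqueness of stationary points for penalties such as MCP under restricted strong convexity (RSC). We borrow the primal–dual witness method of these papers. Ndaoud and Tsybakov (2020) give an efficient selector that is optimal up to constants, and Butucea et al. (2018) give the exact constant in the sequence model.

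For matrices, Bach (2008) studies rank consistency of the nuclear norm, and Xia (2019) reduces regression to denoising by sample splitting. Our decoupling argument adapts the virtual sequences of Stöger and Zhu (2024) from gradient descent to constrained stationary points.

**Outline and contributions of the paper.** In §2 we give deterministic guarantees that contain the denoising theorems. In §3 we obtain the phase diagram of support recovery under Gaussian design. It covers global minimizers at sample sizes where RSC fails, and it replaces the condition $b^*_{\min}>4z$ by the optimal one. In §4 we reduce the number of measurements for rank recovery from order $m^2$ to order $rm$. For $n\gg rm$ we also reduce the constant 11 to 1. Proofs are collected in the appendix.

**Notation.** We treat both cases together by identifying vectors with diagonal matrices, so that rank means sparsity and $r=s$. Norms $\|\cdot\|_q$ are Schatten norms, and $\Delta$ is the constraint set. The target $B^*$ has rank $r<m$ and non-zero eigenvalues $\phi_1\ge\dots\ge\phi_r$. The data are $Y=\mathcal X(B^*)+\varepsilon$, where $\mathcal X(B)=(\langle X_i,B\rangle)_{i\le n}$.

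Throughout, $0<\lambda<1$ and
$$\gamma=1-\lambda,\quad H=\mathcal X^\star\mathcal X/n,\quad Z=\mathcal X^\star(\varepsilon)/n,\quad z=\|Z\|_\infty,\quad v^2=r\|B^*\|_2^2-1 .$$
Thus $v$ is the coefficient of variation of the $\phi_i$.

A point $\widehat B\in\Delta$ is *stationary* if $\langle\nabla f(\widehat B),B-\widehat B\rangle\ge0$ for all $B\in\Delta$. The *DC algorithm* is the iteration used by LRS,
$$B^{k+1}\in\arg\min_{B\in\Delta}\ \tfrac1n\|Y-\mathcal X(B)\|_2^2-2\lambda\langle B^k,B\rangle .$$
Statements about its convergence hold for every starting point in $\Delta$. We write w.h.p. for "with probability tending to one".

## 2 General designs: basic analysis

### 2.1 Reduction to denoising

For a Hermitian $M$ with eigenvalues $\upsilon_1\ge\upsilon_2\ge\cdots$, define
$$t(M)=\frac{\upsilon_1+\dots+\upsilon_r-\gamma}{r},\qquad g(M)=\min\{\upsilon_r-t(M),\ t(M)-\upsilon_{r+1}\}.$$
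Let $\Upsilon=B^*+Z$ and $g=g(\Upsilon)$. The denoiser of LRS is the projection $B^\circ=\Pi_\Delta(\Upsilon/\gamma)$. It has rank $r$ whenever the margin $g$ is positive. Put $E_0=\|B^\circ-B^*\|_2$. We will check that
$$g\ge\min\Big\{\frac\lambda r,\ \phi_r-\frac\lambda r\Big\}-2z,\qquad \gamma E_0\le\frac{\lambda v}{\sqrt r}+2\sqrt r\,z. \tag{2}$$

**Condition 1.** $|\langle\Phi,(H-I)\Phi\rangle|\le\delta\|\Phi\|_2^2$ for all $\Phi$ of rank at most $2r$.

**Proposition 1.** *Suppose that $g>0$ and that Condition 1 holds with $\delta\le\gamma/32$.*

*(a) If $12\delta E_0\le\sqrt r\,g$, then $f$ has exactly one stationary point $\widehat B$. Its rank is less than $2r$, and the DC algorithm converges to it linearly.*

*(b) If $12\delta E_0<g$, then $\widehat B$ has rank $r$. In the vector case it has the same support as $B^\circ$.*

Denoising is the case $\delta=0$, where (2) returns the conditions in Proposition 3 of LRS. More generally, (2) gives exact recovery when
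$$4rz\le\lambda\le r\phi_r/2 \tag{3}$$
and $\delta\le1/\{64(1+v)\sqrt r\}$. For normalized random Pauli measurements, Condition 1 holds w.h.p. once $n\gtrsim\delta^{-2}rm\log^6m$ (Liu, 2011). Under (3), the rank is therefore recovered from $n\gtrsim(1+v^2)r^2m\log^6m$ such measurements.

### 2.2 An exact criterion for vectors

For vectors, near-isometry is not needed. Let $S$ be the support of $\beta^*$, and let $V$ be the space of vectors supported on $S$ with sum zero. Let $A$ be the restriction of $X$ to $V$, and put $\Sigma=A^\top A/n$ and $\zeta=\beta^*-\mathbf 1_S/s$. Note that $\|\zeta\|_2^2=v^2/s$.

Write $x_j$ for the columns of $X$ and $x_0$ for their average over $S$. If $\Sigma\succ\lambda I$, define
$$d=(\Sigma-\lambda I)^{-1}(\lambda\zeta+A^\top\varepsilon/n),\qquad\bar\beta=\beta^*+d,\qquad \xi_j=\frac\lambda s-\frac{\langle x_j-x_0,\ \varepsilon-Ad\rangle}{n}.$$
Let $\kappa$ be the infimum of $\|Xu\|_2^2/n$ over unit vectors $u$ with $\mathbf 1^\top u=0$ and $u_{S^c}\ge0$. It is at least the $\Delta$-RSC constant of LRS.

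**Proposition 2.** *Let $\Sigma\succ\lambda I$.*

*(a) A stationary point with support $S$ exists if and only if $\bar\beta_j>0$ on $S$ and $\xi_j\ge0$ on $S^c$. It then equals $\bar\beta$. If also $\lambda<\kappa$, it is the only stationary point, and the DC algorithm converges to it linearly.*

*(b) Suppose $v=0$, $X$ is fixed with $\|x_j\|_2^2\le n$ for all $j$, and $\varepsilon\sim N(0,\sigma^2I)$. If $4s\sigma\sqrt{\log(p)/n}\le\lambda\le\kappa/2$, the conditions in (a) hold with probability at least $1-1/p$. Moreover, $\mathbf E\|\bar\beta-\beta^*\|_2^2\le4\sigma^2s/(\kappa n)$.*

For equal weights, RSC thus suffices without an irrepresentable condition. The error also loses the factor $\log p$ that appears in Proposition 2 of LRS.

## 3 Least squares regression with Gaussian design

In this section $X$ has independent $N(0,1)$ entries, and $\varepsilon\sim N(0,\sigma^2I)$ is independent of $X$, with $\sigma>0$. We consider deterministic sequences of problems with
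$$s\to\infty,\qquad L:=\log(p/s)\to\infty,\qquad n/s\to\infty,\qquad\limsup\lambda<1 .$$

### 3.1 Stationary points

With $Q$ the standard normal tail function, define
$$\tau^2=\sigma^2+\frac{\lambda^2v^2}{\gamma^2s},\qquad\mathcal E(t)=\sum_{j\in S}Q\Big(\frac{\sqrt n(\beta_j^*-t)}{\tau}\Big).$$
The next result says that selection behaves like thresholding at $\lambda/s$ in a sequence model with noise variance $\tau^2/n$.

**Proposition 3.** *Fix $\eta\in(0,1)$.*

*(a) Suppose*
$$\lambda/s\ge(1+\eta)\,\tau\sqrt{2\log(p)/n}\quad\text{and}\quad\mathcal E\big((1+\eta)\lambda/s\big)\to0. \tag{4}$$
*Then w.h.p. $\bar\beta$ is a stationary point with support $S$, and*
$$\|\bar\beta-\beta^*\|_2^2=\frac{1+o_P(1)}{\gamma^2}\Big(\frac{\lambda^2v^2}{s}+\frac{\sigma^2s}{n}\Big).$$

*(b) If $\lambda/s\le(1-\eta)\tau\sqrt{2\log(p)/n}$, or if $\mathcal E((1-\eta)\lambda/s)\to\infty$, then w.h.p. no stationary point has support $S$.*

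*(c) If (4) holds and $n\ge(2+\eta)sL/(1-\sqrt\lambda)^2$, then w.h.p. $\bar\beta$ is the only stationary point, and the DC algorithm converges to it linearly.*

By (b), the sample size $n\ge(2-o(1))\,sv^2\log(p)/\gamma^2$ is necessary however small the noise is.

**Corollary 1.** *For each $\eta\in(0,1)$ there is a constant $C_\eta$ with the following property. Suppose $n\ge C_\eta s(L+v^2\log p)$ and*
$$b^*_{\min}\ge(1+\eta)\,\frac{\sigma}{\sqrt n}\Big(\sqrt{2\log p}+\sqrt{2\log s}\Big).$$
*Then for a suitable $\lambda$, w.h.p. the minimizer of (1) is unique, has support $S$, and is the limit of the DC algorithm.*

Up to the factor $1+\eta$, this is the exact threshold for support recovery in the sequence model with noise variance $\sigma^2/n$ (Butucea et al., 2018). The theorem of LRS needs $n=p$ and a signal of size $4\sigma\sqrt{2\log(p)/n}$.

### 3.2 Global minimizers without restricted strong convexity

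When $n\asymp sL$, a distant point may have a smaller objective than $\bar\beta$. Whether this happens is decided by a deterministic function of the mass $\mu$ placed outside $S$. Put $\rho=\sqrt{2L/n}$ and, for $0\le\mu\le1$,
$$F(\mu)=\min_{\substack{y\in\mathbb R_+^S,\ \mathbf 1^\top y=1-\mu\\ w\ge0}}\Big(\sqrt{\sigma^2+\|y-\beta^*\|_2^2+w^2}-\rho\mu\Big)_+^2-\lambda\big(\|y\|_2^2+w^2\big).$$

**Proposition 4.** *Let $\lambda$ be fixed and $n\asymp sL$, and let $v$ and $s\sigma^2$ be bounded.*

*(a) Suppose (4) holds and, for every $\mu_0\in(0,1]$,*
$$\liminf\ s\inf_{\mu\ge\mu_0}\{F(\mu)-F(0)\}>0 .$$
*Then w.h.p. $\bar\beta$ is the unique global minimizer of (1).*

*(b) If $\limsup s\inf_\mu\{F(\mu)-F(0)\}<0$, then w.h.p. no global minimizer has support $S$.*

Apart from boundary cases, Propositions 3 and 4 give necessary and sufficient conditions for support recovery in this regime. For equal weights they take a simple form.

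**Corollary 2.** *Let $v=0$, let $\lambda$ be fixed, and suppose $s\sigma\sqrt{\log(p)/n}\to0$ and $n/(sL)\to a\in(0,\infty)$. If $a>1/(1-\lambda)$, then w.h.p. the global minimizer has support $S$. If $a<1/(1-\lambda)$, then w.h.p. no global minimizer has support $S$.*

For $\lambda<1/2$ this threshold is less than $2sL$. Below $2sL$, the simplex constraint alone does not identify $\beta^*$ even without noise (Donoho and Tanner, 2009), so RSC fails. Relative to the lasso threshold $2s\log(p-s)$, the gain is unbounded when $s=p^{1-o(1)}$.

## 4 Extension to the matrix case

Proposition 1(b) asks for a factor $\sqrt r$ more than part (a), which makes the sample size quadratic in $r$. For Gaussian measurements this loss can be removed. Let the $X_i$ be independent standard Gaussian elements of the real Hilbert space of $m\times m$ complex Hermitian matrices. Let $\varepsilon\sim N(0,\sigma^2I)$ be independent of them, and put $\sigma_0=\sigma\sqrt{m/n}$.

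**Proposition 5.** *Let $\lambda\le\lambda_0<1$. There is a constant $C=C(\lambda_0)$ such that, if $n\ge Crm$, the following holds with probability at least $1-4e^{-m}$. Put*
$$\Lambda=C\sqrt{rm/n}\,(\lambda\phi_1+z).$$

*(a) If $g>\Lambda$, then $f$ has exactly one stationary point $\widehat B$, and the DC algorithm converges to it linearly. It has rank $r$ and satisfies $\|\widehat B-B^*\|_\infty\le C(\lambda\phi_1+z)$.*

*(b) If $g<-\Lambda$, then no stationary point has rank $r$.*

Under (3), the rank is therefore recovered from $n\gtrsim(r\phi_1)^2rm$ measurements. For bounded $r\phi_1$, this is the order of the number of free parameters. Since $z=(2+o_P(1))\sigma_0$, condition (3) can be met when $\phi_r\gtrsim\sigma_0$.

Slightly more measurements give the exact range of $\lambda$. Define
$$\psi_i=\frac{(\phi_i-\sigma_0)_+^2}{\phi_i},\qquad\lambda_-=1-\sum_{i=1}^r\psi_i,\qquad\lambda_+=\lambda_-+r\psi_r .$$

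**Corollary 3.** *Suppose $r/m\to0$, $n/(rm)\to\infty$, $r\phi_1=O(1)$, $r\sigma_0\asymp1$ and $\limsup\lambda<1$. Fix $\eta>0$.*

*If $\lambda_-+\eta\le\lambda\le\lambda_+-\eta$, the conclusions of Proposition 5(a) hold w.h.p. If $\lambda\notin[\lambda_--\eta,\lambda_++\eta]$, then w.h.p. no stationary point has rank $r$.*

The interval $(\lambda_-,\lambda_+)$ is non-empty exactly when $\phi_r>\sigma_0$. This is the threshold at which an eigenvalue separates from the noise spectrum (Baik et al., 2005; Benaych-Georges and Nadakuditi, 2011). The corresponding condition of LRS is $\phi_r>11\sigma_0$, with the whole matrix observed.

## 5 Conclusion

Negative $\ell_2$-regularization retains its exact selection properties from denoising at sample sizes far below the ambient dimension. In the vector case, the price of unequal weights is the term $sv^2\log p$ in the sample size.

Three questions remain open. Our choices of $\lambda$ depend on unknown quantities. Proposition 4 concerns global minimizers, and we have no efficient algorithm for them outside the range of Proposition 3(c). Finally, the bound for Pauli measurements is still quadratic in $r$.

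## Appendix A. Proof of Proposition 1

**Preliminaries.** The projection is $\Pi_\Delta(M/\gamma)=(M-tI)_+/\gamma$, where $t$ solves $\operatorname{tr}(M-tI)_+=\gamma$. Hence it has rank $r$ if $g(M)>0$, and only if $g(M)\ge0$. By Weyl's inequality,
$$|g(M+N)-g(M)|\le2\|N\|_\infty. \tag{5}$$
Since $t(B^*)=\lambda/r$, this proves the first bound in (2).

Let $B,B'\in\Delta$, where one of the two has rank at most $k$. Their difference has trace zero and at most $k$ eigenvalues of one of the two signs. Therefore
$$\|B-B'\|_1\le2\sqrt k\,\|B-B'\|_2. \tag{6}$$

Let $P^*$ project onto the range of $B^*$, and put $\Phi^\circ=B^\circ-B^*$. The variational inequality for $B^\circ$ gives $\gamma E_0^2\le\langle\lambda B^*+Z,\Phi^\circ\rangle$. We have $\langle P^*,\Phi^\circ\rangle\le0$ and $\|B^*-P^*/r\|_2=v/\sqrt r$. Together with (6), this proves the second bound in (2).

Put $[\Phi]=\|\Phi\|_2+\|\Phi\|_1/\sqrt r$. Split the spectrum of $\Phi$ into blocks of size $r$, in order of decreasing modulus. This writes $\Phi$ as a sum of matrices of rank at most $r$ whose 2-norms sum to at most $[\Phi]$. Condition 1 and polarization then give
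$$|\langle\Psi,(H-I)\Phi\rangle|\le\delta\,[\Psi]\,[\Phi]. \tag{7}$$
For an argument of rank at most $r$, the bracket may be replaced by the 2-norm. For a difference as in (6), the bracket is at most $3\|\cdot\|_2$ if $k=r$, and at most $4\|\cdot\|_2$ if $k=2r$.

**Lemma A.** *Let $\widehat B$ be stationary. Suppose $\langle D,HD\rangle\ge\kappa\|D\|_2^2$ for all $D\in\Delta-\widehat B$, where $\kappa>\lambda$. Then*
$$\|B^{k+1}-\widehat B\|_2\le(\lambda/\kappa)\,\|B^k-\widehat B\|_2,$$
*and $\widehat B$ is the only stationary point.*

*Proof.* Put $D^k=B^k-\widehat B$. Adding the variational inequalities of $B^{k+1}$ and $\widehat B$ gives $\langle D^{k+1},HD^{k+1}\rangle\le\lambda\langle D^k,D^{k+1}\rangle$, which proves the contraction. Every stationary point is a fixed point of the iteration, so it equals $\widehat B$. ∎

**Part (a).** Let $\widehat B$ be any stationary point; one exists by compactness. Put $\widehat\Phi=\widehat B-B^*$ and $N=(I-H)\widehat\Phi$. Since $\frac12\nabla f(\widehat B)=\gamma\widehat B-\Upsilon-N$, there is a number $\hat t$ with
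$$\widehat B=\Pi_\Delta\big((\Upsilon+N)/\gamma\big)=(\Upsilon+N-\hat tI)_+/\gamma . \tag{8}$$

Let $D=\widehat B-B^\circ$. The variational inequalities of the two projections and (7) give
$$\gamma\|D\|_2^2\le\langle N,D\rangle\le9\delta\|\widehat\Phi\|_2\|D\|_2 .$$
Thus $\|D\|_2\le\|\widehat\Phi\|_2/2$, and so $\|\widehat\Phi\|_2\le2E_0$. By (7), every orthogonal projection $P$ of rank $k\le r$ satisfies
$$|\langle P,N\rangle|\le6\delta E_0\sqrt k. \tag{9}$$

In particular, the $r$-th largest eigenvalue of $N$ is at most $g/2$. If $P$ projects onto the top $r$ eigenvectors of $\Upsilon$, then
$$\gamma\ge\langle P,\Upsilon+N-\hat tI\rangle\ge\gamma+r\{t(\Upsilon)-\hat t\}-rg/2 .$$
Hence $\hat t\ge t(\Upsilon)-g/2$. By Weyl's inequality, the $2r$-th eigenvalue of $\Upsilon+N$, if there is one, is at most $t(\Upsilon)-g+g/2\le\hat t$. So $\widehat B$ has rank less than $2r$.

Now (7) shows that Lemma A applies with $\kappa=1-16\delta\ge\lambda+\gamma/2$.

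**Part (b).** By (9) with $k=1$, we have $\|N\|_\infty<g/2$. Then (5) and (8) give rank $r$. In the vector case, the top $r$ coordinates of $\Upsilon$ exceed the others by at least $2g$, so they are also the top coordinates of $\Upsilon+N$. ∎

## Appendix B. Proof of Proposition 2

**Part (a).** At a stationary point with support $S$, the gradient is orthogonal to $V$. On $\beta^*+V$, this linear equation has the unique solution $\bar\beta$.

At $\bar\beta$, the vector $\frac12\nabla f$ is constant on $S$. It therefore equals its average there, which is $-\langle x_0,\varepsilon-Ad\rangle/n-\lambda/s$. Its coordinate $j\notin S$ exceeds this constant by $\xi_j$. This proves the criterion. It also shows that, for $\beta\in\Delta^p$ and $u=\beta-\bar\beta$,
$$f(\beta)-f(\bar\beta)=2\sum_{j\notin S}\xi_j\beta_j+\|Xu\|_2^2/n-\lambda\|u\|_2^2. \tag{10}$$
The last claim follows from Lemma A.

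**Part (b).** Here $\zeta=0$ and $\Sigma\succeq\kappa I\succeq2\lambda I$. So $d$ is centered Gaussian with covariance
$$\frac{\sigma^2}{n}\Sigma(\Sigma-\lambda I)^{-2}\preceq\frac{4\sigma^2}{\kappa n}I,$$
which gives the error bound.

Testing the definition of $\kappa$ on a difference of two basis vectors gives $\kappa\le2$. Hence $4\sigma\sqrt{\log(p)/(\kappa n)}<1/s$, and $\mathbf P(\bar\beta_j\le0)\le p^{-2}$ for $j\in S$.

The map $\varepsilon\mapsto\varepsilon-Ad$ is linear and symmetric. Its eigenvalues are $1$ and $-\lambda/(x-\lambda)$, with $x$ an eigenvalue of $\Sigma$, so it is a contraction. Thus $\xi_j$ is Gaussian with mean $\lambda/s$ and variance at most $4\sigma^2/n$. It follows that $\mathbf P(\xi_j<0)\le p^{-2}$. A union bound completes the proof. ∎

## Appendix C. Proof of Proposition 3 and Corollary 1

**Lemma C.** *Simultaneously for all $u\in\mathbb R^p$ and $c\in\mathbb R$,*
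$$\|Xu+c\varepsilon\|_2/\sqrt n\ge(1-o_P(1))\sqrt{\|u\|_2^2+c^2\sigma^2}-\rho\|u_{S^c}\|_1 .$$

*Proof.* We use Gordon's comparison theorem in the form of Thrampoulidis et al. (2015, Theorem 3). Let $M$ be a standard Gaussian matrix, let $h,\omega$ be independent standard Gaussian vectors, and let $\psi$ be continuous on the unit sphere. Then
$$\mathbf P\Big(\min_{\|x\|_2=1}\{\|Mx\|_2+\psi(x)\}<t\Big)\le2\,\mathbf P\Big(\|h\|_2+\min_{\|x\|_2=1}\{\langle\omega,x\rangle+\psi(x)\}\le t\Big).$$

Take $M=[X,\varepsilon/\sigma]$ and $\psi(x)=\sqrt{2L}\sum_{j\le p,\,j\notin S}|x_j|$. The minimum on the right is at least $-T$, where
$$T^2=\omega_{p+1}^2+\|\omega_S\|_2^2+\sum_{j\le p,\,j\notin S}\big(|\omega_j|-\sqrt{2L}\big)_+^2 .$$
We have $\mathbf ET^2\le1+s+pe^{-L}=2s+1=o(n)$, while $\|h\|_2=(1+o_P(1))\sqrt n$. ∎

**The restricted solution.** Since $n/s\to\infty$, we have $\|\Sigma-I\|_\infty=o_P(1)$, so Proposition 2 applies w.h.p. Put $d_0=\lambda\zeta/\gamma$ and $\varepsilon_0=\varepsilon-Ad_0\sim N(0,\tau^2I)$. Then
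$$(\Sigma-\lambda I)(d-d_0)=d_0+A^\top\varepsilon_0/n=:h .$$

Let $\nu=\zeta/\|\zeta\|_2$, or any unit vector of $V$ if $\zeta=0$, and let $V'=V\cap\nu^\perp$. The variable $\langle\nu,h\rangle$ is centered with variance at most $2\tau^2/n$. Given $\varepsilon_0$, the vector $\Pi_{V'}h$ is isotropic Gaussian with variance $\|\varepsilon_0\|_2^2/n^2$. Consequently,
$$\gamma\|\Pi_{V'}d\|_2=(1+o_P(1))\,\tau\sqrt{s/n},\qquad\langle\nu,d-d_0\rangle=o_P\big(\tau\sqrt{s/n}\big).$$
These relations give the error formula in (a). They also give $\|\varepsilon-Ad\|_2=(1+o_P(1))\tau\sqrt n$.

**Coordinates outside $S$.** The vectors $x_0\sim N(0,I/s)$ and $x_j$, $j\notin S$, are independent of each other and of $(A,\varepsilon)$. Hence
$$\min_{j\notin S}\xi_j=\lambda/s-(1+o_P(1))\,\tau\sqrt{2\log(p)/n}. \tag{11}$$
This proves the first case of (b). It also shows that, under (4), $\min_j\xi_j\ge c\lambda/s$ w.h.p. for some $c=c(\eta)>0$. By passing to subsequences, we may assume from now on that $\tau\sqrt{2\log(p)/n}\le2\lambda/s$.

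**Coordinates in $S$.** The law of $d$ is invariant under rotations of $V'$. On an enlarged probability space we can therefore write
$$\gamma\Pi_{V'}d=(1+o_P(1))\frac{\tau}{\sqrt n}\Pi_{V'}\omega,\qquad\omega\sim N(0,I_s).$$
Conditioning on $A$ in the definition of $d$ gives
$$\gamma\langle\nu,d\rangle=(1+o_P(1))\lambda\|\zeta\|_2+O_P(\sigma/\sqrt n).$$
Moreover, $\|\omega-\Pi_{V'}\omega\|_2=O_P(1)$ and $\|\omega\|_\infty=O_P(\sqrt{\log s})$. So, uniformly in $j\in S$,
$$\gamma\bar\beta_j=(1+o_P(1))\Big\{\beta_j^*+\frac{\tau\omega_j}{\sqrt n}-\frac\lambda s+o_P\Big(\frac\lambda s\Big)\Big\}.$$
The probability that $\beta_j^*+\tau\omega_j/\sqrt n>t$ for all $j\in S$ lies between $1-\mathcal E(t)$ and $e^{-\mathcal E(t)}$. With (11) and Proposition 2, this proves (a) and (b).

**Part (c).** If $\mathbf 1^\top u=0$ and $u_{S^c}\ge0$, then $\|u_{S^c}\|_1\le\sqrt s\|u\|_2$. Lemma C gives $\sqrt\kappa\ge1-\sqrt{2sL/n}-o_P(1)$. This exceeds $\sqrt\lambda$ by a positive constant w.h.p., so Proposition 2(a) applies. ∎

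**Proof of Corollary 1.** Let $\ell_k=\sqrt{2\log(k)/n}$, and set
$$\sigma'=\frac{b^*_{\min}}{(1+\eta)(\ell_p+\ell_s)}\ge\sigma,\qquad\lambda=(1+\eta/2)\,s\sigma'\ell_p .$$
Since $sb^*_{\min}\le1$, we have $\lambda\le(1+\eta/2)/(1+\eta)$. For large $C_\eta$, the sample size condition of Proposition 3(c) holds and $\tau\le(1+\eta/4)\sigma'$.

The first part of (4) then holds with some small $\eta'>0$ in place of $\eta$. For small $\eta'$ we also have $b^*_{\min}-(1+\eta')\lambda/s\ge\tau\ell_s$. Hence $\mathcal E((1+\eta')\lambda/s)\le sQ(\sqrt{2\log s})\to0$. ∎

## Appendix D. Proof of Proposition 4 and Corollary 2

We need a version, with sharp constant, of Gluskin's (1989) bound on the inradius of a Gaussian polytope.

**Lemma D.** *Let $n\asymp sL$, and fix $\theta\in(0,1)$ and $j_0\notin S$. W.h.p. the convex hull of $\{x_j:j\notin S\cup\{j_0\}\}$ contains the centered ball of radius $t=(1-\theta)\sqrt{2L}$.*

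*Proof.* Let $K=p-s-1$ and $q=Q(t+1)$. Eventually $q\ge e^{-(1-\theta)L}$, so $Kq\ge se^{\theta L}/2$.

For a fixed unit vector $u$, at least $Kq/2$ of the $K$ columns satisfy $\langle x_j,u\rangle\ge t+1$, except with probability $e^{-Kq/8}$. A $(\sqrt q/5)$-net of the sphere has $\exp(O(sL^2))$ points, so w.h.p. this holds on the whole net.

W.h.p. the matrix of these columns has operator norm at most $3\sqrt K$. Moving $u$ by at most $\sqrt q/5$ then changes at most $9Kq/25<Kq/2$ of the inner products by more than one. The support function of the hull is therefore at least $t$ in every direction. ∎

**A uniform lower bound.** For $\beta\in\Delta^p$, put
$$\mu(\beta)=\|\beta_{S^c}\|_1,\qquad x^2=\sigma^2+\|\beta-\beta^*\|_2^2 .$$
Lemma C gives
$$f(\beta)\ge\big((1-o_P(1))x-\rho\mu(\beta)\big)_+^2-\lambda\|\beta\|_2^2 .$$

The quantities $\sigma$, $\rho$ and $\|\beta^*\|_2$ are $O(s^{-1/2})$, and $\|\beta\|_2\le x+\|\beta^*\|_2$. Since $\lambda<1$, it follows that $\sup_\mu|F(\mu)|=O(1/s)$. For the same reason, every minimizing pair in $F$ has $\|y\|_2+w=O(s^{-1/2})$.

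If $x\ge C/\sqrt s$ with $C$ large, the last display exceeds $\sup_\mu F(\mu)$. Otherwise, removing the factor $1-o_P(1)$ costs only $o_P(1/s)$. Taking $y=\beta_S$ and $w=\|\beta_{S^c}\|_2$, we obtain
$$f(\beta)\ge F(\mu(\beta))-o_P(1/s)\quad\text{uniformly on }\Delta^p. \tag{12}$$

**Part (a).** The point $\bar\beta$ minimizes $f$ on $\beta^*+V$. The minimizer in $F(0)$ is deterministic and has $w=0$. Evaluating $f$ there gives $f(\bar\beta)\le F(0)+o_P(1/s)$.

Suppose that $f(\beta)\le f(\bar\beta)$ for some $\beta\ne\bar\beta$ in $\Delta^p$. Put $u=\beta-\bar\beta$ and $\mu=\mu(\beta)$. By (10) and (11), w.h.p.
$$c\mu/s+\|Xu\|_2^2/n\le\lambda\|u\|_2^2$$
for a constant $c>0$.

Lemma C now gives $(1-\sqrt\lambda-o_P(1))\|u\|_2\le\rho\mu$. Hence $0<\|u\|_2^2\le C\mu^2/s$. Substituting this into the display yields $\mu\ge c/C$. Then (12) and the hypothesis on $F$ give $f(\beta)>f(\bar\beta)$ w.h.p., a contradiction.

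**Part (b).** There are a constant $c>0$ and values $\mu$ with $F(\mu)\le F(0)-c/s$. Let $(y,w)$ attain $F(\mu)$, and put $x^2=\sigma^2+\|y-\beta^*\|_2^2+w^2$.

We have $(x-\rho\mu)_+^2\ge x^2-2x\rho\mu$. Using $(y+\mu\mathbf 1_S/s,\,0)$ as a candidate for $F(0)$ therefore gives $F(0)\le F(\mu)+C\mu/s$. So $\mu\ge c/C$, whereas $w=O(s^{-1/2})$.

Consider
$$\beta=y+we_{j_0}+(\mu-w)\pi\in\Delta^p,$$
where $e_{j_0}$ is a basis vector and $\pi$ is a probability vector supported outside $S\cup\{j_0\}$. We have $\|Y-X(y+we_{j_0})\|_2=(1+o_P(1))\sqrt n\,x$. By Lemma D, w.h.p. we can choose $\pi$ so that
$$\|Y-X\beta\|_2/\sqrt n=\big((1+o_P(1))x-(1-\theta)(\mu-w)\rho\big)_+ .$$

Since $\|\beta\|_2^2\ge\|y\|_2^2+w^2$, it follows that $f(\beta)\le F(\mu)+(C\theta+o_P(1))/s$. For small $\theta$, this is below $F(0)-c/(2s)$ w.h.p. By (12), every point supported in $S$ has a larger objective. ∎

**Proof of Corollary 2.** Here $\tau=\sigma$, condition (4) holds for small $\eta$, and $s\sigma^2\to0$. For $v=0$,
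$$\|y\|_2^2=\|y-\beta^*\|_2^2+(1-2\mu)/s,$$
and $\|y-\beta^*\|_2^2+w^2$ ranges over $[\mu^2/s,\infty)$. Put $k=\sqrt{2/a}$. Uniformly in $\mu$,
$$s\{F(\mu)-F(0)\}\to2\lambda\mu+\min_{x\ge\mu}\big\{(x-k\mu)_+^2-\lambda x^2\big\}\ \ge\ 2\lambda\mu\Big(1-\frac{\mu}{a\gamma}\Big).$$
The unconstrained minimum is at $x=k\mu/\gamma$, so equality holds if $k\ge\gamma$.

If $a\gamma>1$, Proposition 4(a) applies. If $a\gamma<1$, then $k>\gamma$ and the limit is negative at $\mu=1$, so Proposition 4(b) applies. ∎

## Appendix E. Proof of Proposition 5 and Corollary 3

Constants may depend on $\lambda_0$. For $n\ge rm$, Condition 1 holds with $\delta=C_0\sqrt{rm/n}$, with probability at least $1-2e^{-m}$. This is the standard Gaussian restricted isometry bound (see Candès and Plan, 2011). Taking $C$ large, we may assume that $\delta$ is less than any fixed positive constant. Put $K=H-I$.

We claim that, with the stated probability, every stationary point $\widehat B$ of rank at most $2r$ satisfies
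$$\|N\|_\infty\lesssim\delta(\lambda\phi_1+z),\qquad\|\widehat\Phi\|_\infty\lesssim\lambda\phi_1+z, \tag{13}$$
where $\widehat\Phi=\widehat B-B^*$ and $N=-K\widehat\Phi$.

**Step 1: decoupled problems.** Fix a $1/4$-net of the unit sphere of $\mathbb C^m$ with at most $9^{2m}$ points. For $u$ in the net, let $U=uu^{\mathsf H}$, and let $\Pi\Phi=\Phi-\langle U,\Phi\rangle U$. Define
$$H_u=I+\Pi K\Pi,\qquad Z_u=\Pi Z .$$
Let $B_u$ be a measurably chosen minimizer over $\Delta$ of
$$\langle B-B^*,H_u(B-B^*)\rangle-2\langle Z_u,B-B^*\rangle-\lambda\|B\|_2^2,$$
and put $\Phi_u=B_u-B^*$.

This minimizer depends only on $(\mathcal X\Pi,\varepsilon)$, which is independent of $\mathcal X(U)\sim N(0,I_n)$. Hence
$$\chi_u:=\langle U,K\Pi\Phi_u\rangle=\langle\mathcal X(U),\mathcal X(\Pi\Phi_u)\rangle/n$$
is conditionally Gaussian. By a union bound, with probability at least $1-2e^{-m}$,
$$|\chi_u|\le4\sqrt m\,\|\mathcal X(\Pi\Phi_u)\|_2/n$$
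for all $u$ in the net. Since $[\Pi\Phi_u]\le5\|\Phi_u\|_2$, inequality (7) then gives
$$|\chi_u|\lesssim\sqrt{m/n}\,\|\Phi_u\|_2. \tag{14}$$

**Step 2: stability.** Let $D=\widehat B-B_u$. Because $\widehat B$ has rank at most $2r$, we have $[D]\le4\|D\|_2$. Adding the variational inequalities of $\widehat B$ and $B_u$ gives
$$\tfrac\gamma2\|D\|_2^2\le\langle D,HD\rangle-\lambda\|D\|_2^2\le\big\langle(H_u-H)\Phi_u+Z-Z_u,\ D\big\rangle .$$
Here $(H-H_u)\Phi_u=\langle U,\Phi_u\rangle KU+\chi_uU$ and $Z-Z_u=\langle U,Z\rangle U$. By (7),
$$\tfrac\gamma2\|D\|_2\le4\delta|\langle U,\Phi_u\rangle|+|\chi_u|+z .$$

We also have
$$|\langle U,\Phi_u\rangle|\le\|\widehat\Phi\|_\infty+\|D\|_2,\qquad\|\Phi_u\|_2\le\sqrt{3r}\,\|\widehat\Phi\|_\infty+\|D\|_2 .$$
Insert these bounds and (14), and absorb the terms of order $\delta\|D\|_2$. This gives $\|D\|_2\lesssim\delta\|\widehat\Phi\|_\infty+z$. Therefore
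$$|\langle U,N\rangle|\le|\langle U,KD\rangle|+\delta|\langle U,\Phi_u\rangle|+|\chi_u|\lesssim\delta(\|\widehat\Phi\|_\infty+z).$$
The operator norm of $N$ is at most twice the maximum of the left side over the net, so
$$\|N\|_\infty\lesssim\delta(\|\widehat\Phi\|_\infty+z). \tag{15}$$

**Step 3: closing the bound.** Put $z'=z+\|N\|_\infty$. By Weyl's inequality, $\operatorname{tr}(\Upsilon+N-tI)_+$ is at least $1$ at $t=-z'$. At $t=\lambda\phi_1+z'$, it is at most $\sum_i(\phi_i-\lambda\phi_1)_+\le\gamma$. So the threshold in (8) satisfies $|\hat t|\le\lambda\phi_1+z'$.

The negative part of $\Upsilon+N-\hat tI$ has operator norm at most $z'+|\hat t|$. Thus (8) gives $\|\gamma\widehat B-B^*\|_\infty\le2(z'+|\hat t|)$, and hence
$$\gamma\|\widehat\Phi\|_\infty\le3\lambda\phi_1+4z' .$$
For small $\delta$, this and (15) prove (13).

**Step 4: conclusion.** By (2), $\gamma E_0\le\sqrt r(\lambda\phi_1+2z)$. If $g>\Lambda$ and $C$ is large, Proposition 1(a) applies. The unique stationary point has rank less than $2r$, so (13) gives $2\|N\|_\infty\le\Lambda$. By (5) and (8), its rank is $r$. This proves (a).

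Conversely, a stationary point of rank $r$ satisfies (13) and $g(\Upsilon+N)\ge0$. Then (5) gives $g\ge-\Lambda$, which proves (b). ∎

**Proof of Corollary 3.** We have $Z=(1+o_P(1))\sigma_0W$, where $W$ is a GUE matrix with limiting spectrum $[-2,2]$. The matrix $\Theta=B^*/\sigma_0$ has bounded operator norm. We repeat the resolvent argument of Benaych-Georges and Nadakuditi (2011), allowing $r$ to grow.

Fix $\theta>1$ and put $x=\theta+1/\theta$. W.h.p. the matrix $R=(xI-W)^{-1}$ is positive definite with bounded norm, and $\operatorname{tr}(R)/m\to1/\theta$ by the semicircle law. By unitary invariance and concentration on the sphere, each form $u^{\mathsf H}Ru$ with $\|u\|_2=1$ is within any fixed distance of $\operatorname{tr}(R)/m$, except with probability $e^{-cm}$. A net of size $9^{2r}=e^{o(m)}$ in the range of $\Theta$ then gives
$$\|\Theta^{1/2}R\,\Theta^{1/2}-\Theta/\theta\|_\infty=o_P(1).$$

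By Sylvester's law of inertia, $W+\Theta$ has as many eigenvalues above $x$ as $\Theta^{1/2}R\,\Theta^{1/2}$ has above $1$. Also, the top $r+1$ eigenvalues of $W+\Theta\succeq W$ are at least $2-o_P(1)$. Letting $\theta$ range over arbitrarily fine finite grids, we find that the eigenvalues of $\Upsilon$ satisfy
$$\max_{i\le r+1}|\upsilon_i-2\sigma_0-\psi_i|=o_P(\sigma_0),\qquad\text{where }\psi_{r+1}=0 .$$

Consequently, $rg=\min\{\lambda-\lambda_-,\ \lambda_+-\lambda\}+o_P(1)$, while $r\Lambda=o_P(1)$. Both claims follow from Proposition 5. ∎
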